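# A Short Proof of the Regret Lower Bound for Bandit Combinatorial Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

In *bandit combinatorial optimization*, a player repeatedly selects a feasible set of $k$ out of $d$ arms and sees only the sum of their losses. Ito et al. [10] proved that the regret over $T$ rounds is $\Omega(\min\{\sqrt{dk^3T},k^{3/4}T\})$ for the multitask bandit and for bandit ranking, even when the loss vectors are binary and i.i.d. They proved a similar bound for the multiple-play bandit. We give a short, self-contained proof of these results. We generate the losses by shuffling the arms together with three markers, and we make an arm good by occasionally leaving it out of the shuffle. The divergence estimate, which is the hard part of the original proof, then follows from one ratio of binomial coefficients. The argument covers all three problems and improves $k^{3/4}T$ to $kT$.

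# 1 Introduction

We consider the following game. A player knows an *action set* $\mathcal A\subseteq\{a\in\{0,1\}^d\mid\|a\|_1=k\}$ and a horizon $T$. The coordinates $i\in[d]$ are called *arms*, and we identify an action with the set of $k$ arms that it selects. In round $t$, the environment fixes a hidden *loss vector* $\ell_t\in[0,1]^d$, and the player picks $a_t\in\mathcal A$. The player pays $\ell_t^\top a_t$ and learns only this number. The *regret* is
$$R_T=\max_{a\in\mathcal A}\mathbf E\Big[\sum_{t=1}^T\ell_t^\top(a_t-a)\Big],$$
where the expectation is over the player's randomization.

A regret of $O(\sqrt{dk^2T\log|\mathcal A|})$, which is $O(\sqrt{dk^3T\log(ed/k)})$, is achievable [4; 5]. Cohen et al. [7] nearly matched this by adding the same Gaussian noise to every arm. Truncating the noise cost them a factor of $\sqrt{\log T}$. Ito et al. [10] removed that factor and obtained $\Omega(\sqrt{dk^3T})$ with losses in $\{0,1\}^d$.

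These lower bounds rest on one estimate. Lowering the mean loss of one selected arm by about $\varepsilon$ must change the law of the observed sum by only $O(\varepsilon^2/k^2)$ in KL divergence. For binary losses, the proof in [10, Appendix A] is delicate. It writes the law of the sum as a mixture over a Poisson binomial variable and sums by parts. It then controls ratios of consecutive Poisson binomial probabilities by induction, and applies tail bounds and a bound on the largest atom. The outcome is $O(\varepsilon^2/k^2+\varepsilon^4/k^{3/2})$, whose second term is responsible for the $k^{3/4}T$ in the regret bound. Each of the three action sets then receives its own averaging argument.

This suggests three questions.

**Q. 1** Is there a distribution of binary losses for which the divergence estimate is a short calculation?

**Q. 2** Can a single averaging argument serve all three action sets?

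**Q. 3** Can $k^{3/4}T$ be raised to $kT$, the trivial upper bound on the regret?

# 2 Main Results

The answer to each question is yes. Our main contribution is the simpler proof, and the improvements in Table 1 are by-products of it.

Table 1: Regret lower bounds with i.i.d. binary losses, up to constants. Here $\theta=(d-k)/d$ and $r=\min\{k,d-k\}$.

| Problem | Ito et al. [10] | This paper |
|---|---|---|
| Multitask bandit, bandit ranking | $\min\{\sqrt{dk^3T},\ k^{3/4}T\}$ | $\min\{\sqrt{dk^3T},\ kT\}$ (**Theorem 1**) |
| Multiple-play bandit | $\min\{\theta^2\sqrt{dk^3T},\ \theta k^{3/4}T\}$ | $\min\{\sqrt{dk^2rT},\ rT\}$ (**Theorem 2**) |

In the first two problems, $d=kn$ and the arms form a grid with $k$ rows and $n$ columns. The *multitask bandit* has
$$\mathcal A=\{a\in\{0,1\}^{k\times n}\mid a\text{ selects exactly one arm in each row}\}.\tag{1}$$
*Bandit ranking* is defined for $k\le n$, including the full-permutation case $k=n$, and has
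$$\mathcal A=\{a\in\{0,1\}^{k\times n}\mid a\text{ selects exactly one arm in each row and at most one in each column}\}.\tag{2}$$

A *binary i.i.d. environment* secretly draws a distribution $D$ over $\{0,1\}^d$ before the game, and then draws $\ell_1,\dots,\ell_T$ independently from $D$. This is the type of environment used in [10].¹ The expectation $\mathbf E[R_T]$ covers both stages. A lower bound on it therefore gives, for each algorithm, one fixed $D$ under which the same bound holds.

**Theorem 1** (multitask bandit, bandit ranking). *Let $\mathcal A$ be given by (1) or (2) with $n\ge2$, and let $T\ge1$. There is a binary i.i.d. environment in which every algorithm has*
$$\mathbf E[R_T]\ge\frac1{2880}\min\big\{\sqrt{dk^3T},\ kT\big\}.$$

In the *multiple-play bandit*, every set of $k$ arms is an action.

**Theorem 2** (multiple-play bandit). *Let $\mathcal A=\binom{[d]}k$ with $1\le k<d$, let $r=\min\{k,d-k\}$, and let $T\ge1$. There is a binary i.i.d. environment in which every algorithm has*
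$$\mathbf E[R_T]\ge\frac1{2880}\min\big\{\sqrt{dk^2rT},\ rT\big\}.$$

Theorem 1 implies [10, Theorem 1]. Since $r\ge\theta k$ and $\theta\le1$, Theorem 2 implies [10, Theorem 2]. The upper bound for independent arms in [10] is a separate result, which we do not revisit.

The idea of the proof is to make an arm good by *deleting* it with probability $\varepsilon$, while treating all undeleted arms alike. Given the deletions, the law $P_h$ of the observed sum depends only on the number $h$ of selected arms that survive. By convexity, it is then enough to compare $P_h$ with $P_{h-1}$, so the other good arms never enter the calculation. We choose the shared noise so that $P_{h-1}/P_h$ is a simple fraction.

# 3 Related Work

The method of hiding a good arm and applying Pinsker's inequality comes from Auer et al. [2]. Audibert et al. [1] applied it to one good arm at a time and proved an $\Omega(\sqrt{dk^2T})$ bound for combinatorial bandits. Our Lemma 1 is their argument, stated so that it applies to all three action sets. Cohen et al. [7] discovered that noise shared by the arms gains a further factor of $\sqrt k$, up to logarithms.

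The closest work is that of Ito et al. [10], from which we take two ideas. One is to produce correlated binary losses from a common random threshold. The other is to plant only $\lceil k/2\rceil$ good arms, which they introduced for ranking. In our proof this choice also guarantees that about half of the selected arms survive, so no tail bound is needed. We depart from [10] in the law of the threshold and in the use of deletion.

Two recent papers prove related lower bounds for the multiple-play action set. Cesa-Bianchi and Papini [6] treat a richer form of feedback, using shared uniform noise and $\lfloor k/2\rfloor$ good arms. Bacchiocchi et al. [3] prove high-probability bounds against adaptive adversaries. They obtain a divergence of $O(\varepsilon^2/k^2)$ from bounded shared noise, and they handle $k>d/2$ by passing to complements, as we do in Appendix A. Both constructions have real-valued losses. A divergence bound for such losses does not automatically survive randomized rounding to $\{0,1\}$, because the law of the rounded sum is not determined by the original sum. We know of no earlier proof of the binary results other than [10].

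The law $P_h$ below is a classical beta-binomial distribution. Its useful feature is that it tapers quadratically at the upper end of its support. The same device is familiar from the van Trees inequality [9], where one uses compactly supported priors with finite Fisher information.

# 4 Lower Bounds

This section proves Theorem 1. We first give the averaging argument, then construct the losses, and finally combine the two. Appendix A derives Theorem 2 from the same two lemmas.

We use four textbook facts about distributions on a finite set (see, e.g., [8]). Logarithms are natural.

- *The $\chi^2$ bound.* $\mathbf{KL}(P\|Q)\le\sum_y(P(y)-Q(y))^2/Q(y)$. This follows from $\log x\le x-1$.
- *Convexity.* $\mathbf{KL}(P\|Q)$ is jointly convex in $(P,Q)$.
- *Pinsker's inequality.* If $0\le f\le T$, then $|\mathbf E_Pf-\mathbf E_Qf|\le T\sqrt{\mathbf{KL}(P\|Q)/2}$.
- *The chain rule.* For two laws $P,Q$ of a sequence $(y_1,\dots,y_T)$, we have $\mathbf{KL}(P\|Q)=\sum_t\mathbf E_P\,\mathbf{KL}\big(P(y_t\in\cdot\mid y_{<t})\,\|\,Q(y_t\in\cdot\mid y_{<t})\big)$.

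## 4.1 The averaging argument from earlier work

Consider the following *search game*. A set $S=\{I_1,\dots,I_m\}$ of $m$ distinct arms is drawn at random and hidden. In each of $T$ rounds, the player picks a set $A_t$ from a family $\mathcal F$ of subsets of $[d]$ and observes a fresh sample from $Q_{|A_t\cap S|}$. Here $Q_0,\dots,Q_m$ are fixed distributions on a finite set.

**Lemma 1.** *Assume that $\mathbf{KL}(Q_s\|Q_{s+1})\le\kappa$ for $0\le s<m$, and that*
$$\mathrm{Prob}\big[I_j\in A\ \big|\ (I_l)_{l\ne j}\big]\le q\qquad\text{for all }j\in[m],\ A\in\mathcal F.\tag{3}$$
*If $q\le2/3$ and $\kappa qT\le1/18$, then every player has $\mathbf E\big[\sum_{t=1}^T|S\setminus A_t|\big]\ge mT/6$.*

*Proof.* By conditioning on its random seed, we may assume that the player is deterministic. Let $N_i$ be the number of rounds with $i\in A_t$.

Fix $j$ and condition on $(I_l)_{l\ne j}$. Let $S'$ be the set of these $m-1$ arms, and let $\pi$ be the conditional law of $I_j$. Write $\mathbf P_0$ for the law of the observations when the hidden set is $S'$. For $i\notin S'$, write $\mathbf P_i$ for their law when it is $S'\cup\{i\}$.

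Given the past, the observation in round $t$ has the same law under $\mathbf P_0$ and $\mathbf P_i$ unless $i\in A_t$. In that case the two laws are $Q_s$ and $Q_{s+1}$, with $s=|A_t\cap S'|<m$. The chain rule gives $\mathbf{KL}(\mathbf P_0\|\mathbf P_i)\le\kappa\,\mathbf E_0[N_i]$, so by Pinsker's inequality,
$$\mathbf E_i[N_i]\le\mathbf E_0[N_i]+T\sqrt{\kappa\,\mathbf E_0[N_i]/2}.$$
By (3), we always have $\sum_i\pi(i)N_i=\sum_t\pi(A_t)\le qT$. Averaging over $i\sim\pi$ and using the concavity of the square root, we get
$$\sum_i\pi(i)\,\mathbf E_i[N_i]\le qT+T\sqrt{\kappa qT/2}\le\frac{2T}3+\frac T6=\frac{5T}6.$$
Thus each $I_j$ is missed in at least $T/6$ rounds in expectation. Summing over $j$ completes the proof. $\square$

## 4.2 Construction of the loss distribution

For $S\subseteq[d]$ and $\varepsilon\in(0,1/2]$, let $D_S$ be the law of the vector $\ell\in\{0,1\}^d$ produced as follows.

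(i) Delete each arm of $S$ independently with probability $\varepsilon$.

(ii) Arrange all undeleted arms of $[d]$, together with three *markers*, in a uniformly random order.

(iii) Give loss $1$ to the arms that precede all three markers. Give loss $0$ to all other arms, including the deleted ones.

An undeleted arm precedes all three markers with probability $1/4$. Hence an action $a$ that contains $s$ arms of $S$ has
$$\mathbf E[\ell^\top a]=\frac{k-\varepsilon s}4.\tag{4}$$

Let $P_h$ be the law of $\ell^\top a$ given that exactly $h$ arms of $a$ survive step (i). Restrict the order to these $h$ arms and the markers. The positions of the markers then form a uniform 3-subset of $[h+3]$. The loss equals $h-z$ exactly when one marker is in position $h-z+1$ and the other two lie in the $z+2$ later positions. Therefore
$$P_h(h-z)=\binom{z+2}2\Big/\binom{h+3}3,\qquad z=0,1,\dots,h.\tag{5}$$
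The unconditional law of $\ell^\top a$ thus depends only on $s$. It is the mixture
$$Q_s=\mathbf E[P_H],\qquad\text{where }k-H\sim\mathrm{Binomial}(s,\varepsilon).\tag{6}$$

**Lemma 2.** *For integers $0\le s<k/2$, both $\mathbf{KL}(Q_s\|Q_{s+1})$ and $\mathbf{KL}(Q_{s+1}\|Q_s)$ are at most $96\,\varepsilon^2/k^2$.*

*Proof.* Let $h\ge1$ and $0\le z\le h$. By (5), and since $P_{h-1}(h)=0$,
$$\left|\frac{P_{h-1}(h-z)}{P_h(h-z)}-1\right|=\left|\frac z{z+2}\cdot\frac{h+3}h-1\right|=\frac{|3z-2h|}{h(z+2)}\le\frac2{z+2}.$$
Because $\binom{z+2}2\big(\frac2{z+2}\big)^2\le2$, it follows that
$$\sum_{y=0}^h\frac{(P_{h-1}(y)-P_h(y))^2}{P_h(y)}\le\frac{2(h+1)}{\binom{h+3}3}\le\frac{12}{h^2}.\tag{7}$$

Put $P'_h=(1-\varepsilon)P_h+\varepsilon P_{h-1}$. Then $P'_h-P_h=\varepsilon(P_{h-1}-P_h)$ and $P'_h\ge P_h/2$. By the $\chi^2$ bound and (7), the divergence between $P_h$ and $P'_h$ is at most $24\varepsilon^2/h^2$ in either direction.

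Now take $H$ as in (6), so that $Q_s=\mathbf E[P_H]$. One more good arm means one more independent chance of deletion, so $Q_{s+1}=\mathbf E[P'_H]$. Since $H\ge k-s>k/2$ always holds, convexity bounds both divergences by $\mathbf E[24\varepsilon^2/H^2]\le96\varepsilon^2/k^2$. $\square$

The calculation shows the purpose of the three markers. With one marker, $P_h$ would be uniform, as it is in [10] when $\varepsilon=0$, and the sum in (7) would equal $1/h$. With three, $P_h(h-z)$ is quadratic in $z$, which cancels the squared relative error.

## 4.3 Lower bound for the multitask bandit and bandit ranking problems

*Proof of Theorem 1.* Set
$$m=\lceil k/2\rceil,\qquad\varepsilon=\frac1{60}\min\big\{1,\sqrt{dk/T}\big\}.$$
The environment draws $a^*$ uniformly from $\mathcal A$. For $j\in[m]$, let $I_j$ be the arm of $a^*$ in row $j$, and put $S=\{I_1,\dots,I_m\}$. The losses are i.i.d. from $D_S$. By (6), the player faces the search game with $\mathcal F=\mathcal A$, where $A_t$ is the set of arms of $a_t$. Since $m-1<k/2$, Lemma 2 allows us to take $\kappa=96\varepsilon^2/k^2$.

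Condition on the $m-1$ arms of $S$ other than $I_j$. In case (1), $I_j$ is uniform over the $n$ arms of row $j$. In case (2), it is uniform over the $n-m+1\ge(n+1)/2$ arms of row $j$ whose columns those $m-1$ arms do not use. An action contains just one arm of row $j$, so in both cases (3) holds with $q=2/(n+1)\le2/3$. Moreover $q\le2k/d$, and hence
$$\kappa qT\le\frac{192\,\varepsilon^2T}{dk}\le\frac{192}{3600}<\frac1{18}.$$

The action $a^*$ contains all of $S$. By (4) and Lemma 1,
$$\mathbf E[R_T]\ge\mathbf E\Big[\sum_{t=1}^T\ell_t^\top(a_t-a^*)\Big]=\frac\varepsilon4\,\mathbf E\Big[\sum_{t=1}^T|S\setminus A_t|\Big]\ge\frac{\varepsilon kT}{48}=\frac1{2880}\min\big\{kT,\sqrt{dk^3T}\big\}.\qquad\square$$

# 5 Conclusion

We have reproved the binary lower bounds of Ito et al. [10] from one explicit distribution and one averaging lemma. Deletion reduces the divergence estimate to a comparison of two beta-binomial laws, and three markers make that comparison elementary. Because the estimate holds for all $\varepsilon\le1/2$, the lower bounds match the known upper bounds at every horizon, up to a factor of $O(\sqrt{\log n})$ in Theorem 1 and $O(\sqrt{\log(ed/r)})$ in Theorem 2. Our argument does not address these remaining factors.

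## Footnotes

¹ The theorems in [10] are worded in terms of a single distribution $D$. Their proofs take $D=D_{a^*}$ for a hidden random $a^*$ (see Section 4.1 there), and the statements must be read in this way. No $D$ fixed before the algorithm can give the bound in general. Indeed, by Hoeffding's lemma and the usual maximal inequality, always playing an action of least mean loss under $D$ gives $\mathbf E[R_T]\le k\sqrt{2T\log|\mathcal A|}$. For (1) and (2), this is at most $\sqrt{2k^3T\log n}$.

# A The Multiple-play Bandit Problem (Proof of Theorem 2)

*Proof.* Set
$$m=\lceil r/2\rceil,\qquad\varepsilon=\frac1{60}\min\Big\{1,\ k\sqrt{\frac d{rT}}\Big\},\qquad\kappa=\frac{96\,\varepsilon^2}{k^2},\qquad\mathcal F=\binom{[d]}r.$$
Draw $I_1,\dots,I_m$ uniformly from $[d]$ without replacement, and put $S=\{I_1,\dots,I_m\}$. Given the others, $I_j$ is uniform over $d-m+1\ge3d/4$ arms. Thus (3) holds with $q=4r/(3d)\le2/3$, and $\kappa qT\le128/3600<1/18$. Since $m-1<k/2$, Lemma 2 applies to every consecutive pair in $Q_0,\dots,Q_m$.

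*Case $k\le d/2$.* Here $r=k$. Draw the losses i.i.d. from $D_S$, and let $A_t$ be the set of selected arms. This is the search game for $Q_0,\dots,Q_m$. Let $a^*$ be an action containing $S$.

*Case $k>d/2$.* Here $r=d-k$. Let $\ell_t=\mathbf 1-\ell'_t$, where the $\ell'_t$ are i.i.d. from $D_S$, and let $A_t$ be the set of the $r$ arms that are *not* selected. The feedback is equivalent to $a_t^\top\ell'_t$, which has law $Q_{m-|A_t\cap S|}$. This is the search game for the reversed sequence $Q_m,\dots,Q_0$. The value $\kappa$ remains valid because Lemma 2 bounds both directions. Let $a^*$ be an action disjoint from $S$, which exists because $m\le d-k$.

In both cases, (4) shows that the mean loss of $a_t$ exceeds that of $a^*$ by $\frac\varepsilon4|S\setminus A_t|$. Lemma 1 gives
$$\mathbf E[R_T]\ge\frac\varepsilon4\cdot\frac{mT}6\ge\frac{\varepsilon rT}{48}=\frac1{2880}\min\big\{rT,\sqrt{dk^2rT}\big\}.\qquad\square$$
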